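\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Global selection by the optimal drift]{A short proof of global selection by the optimal drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Li, Tadmor and Tr\'elat proved that a Brownian motion, optimally steered under a terminal cost $f$ and a vanishing quadratic control cost, selects the unique global minimizer of $f$: the value function, the conditional terminal law, its barycenter and the drift all converge locally uniformly. We prove this in two short steps. The value function is the level that normalizes the terminal density, so Fatou's lemma forces it down to $\min f$. The other limits are then read off from the same formula. No partition-function estimate or equicontinuity argument is needed, and $f$ only has to be continuous with a well-separated minimum. The proof remains valid near the terminal time, under a sharp condition on the rates. We also give a self-contained proof of the underlying optimality theorem.
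\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $f:\R^d\to\R$ be an objective function, not assumed convex, and consider the problem of locating a point $x^*$ such that
$$
f(x^*)=f_*,\qquad f_*=\inf_{\R^d}f .
$$
Given $T,\beta,\lambda>0$, Li, Li, Tadmor and Tr\'elat \cite{LLTT} approach it by minimizing over controls $u$ the cost
\begin{equation}\label{cost}
J^\lambda_{t,x}(u)=\E\bigg[f(X_T)+\frac{\lambda}{2T}\int_t^T|u_s|^2\dd s\bigg],
\qquad
X_s=x+\int_t^su_r\dd r+\sqrt{2\beta}\,(B_s-B_t).
\end{equation}
Put $\alpha_\lambda=\frac{T}{2\lambda\beta}$ and $G_r(z)=(4\pi\beta r)^{-d/2}e^{-|z|^2/(4\beta r)}$. For $0\leq t<T$ and $x\in\R^d$, define
\begin{equation}\label{defV}
V_\lambda(t,x)=-\frac1{\alpha_\lambda}\log\int_{\R^d}G_{T-t}(x-y)e^{-\alpha_\lambda f(y)}\dd y,
\qquad
\mathbf u^*_\lambda=-\frac T\lambda\nabla V_\lambda .
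\end{equation}
Let $\eta_{\lambda,t,x}$ be the probability density proportional to the integrand in \eqref{defV}, and let $a_\lambda(t,x)$ be its barycenter. Then $V_\lambda$ is the optimal cost, $\mathbf u_\lambda^*$ is the optimal feedback, and $\eta_{\lambda,t,x}$ is the terminal density of the optimal trajectory. The main result of \cite{LLTT}, stated there as Theorems 3.8 and 3.9, is the following \emph{global selection theorem}. If $f$ is $C^2$, is coercive, satisfies certain integrability conditions and has a unique minimizer $x^*$, then, as $\lambda\downarrow0$,
\begin{equation}\label{limits}
V_\lambda(t,x)\to f_*,\qquad
\eta_{\lambda,t,x}\Rightarrow\delta_{x^*},\qquad
a_\lambda(t,x)\to x^*,\qquad
\mathbf u_\lambda^*(t,x)\to-\frac{x-x^*}{T-t},
\end{equation}
uniformly on compact subsets of $[0,T)\times\R^d$.

Limits of this kind belong to Laplace's method. The convergence of Gibbs barycenters to a minimizer goes back to Pincus \cite{Pincus}, and the limits of the Gibbs measures themselves were studied by Hwang \cite{Hwang}. Recent versions appear in the approximation of proximal maps \cite{OHF,TFHO} and in optimization by Schr\"odinger--F\"ollmer diffusions \cite{DJKLY}. Two works are especially close to this note. Fornasier, Klock and Riedl \cite{FKR} bound the distance from a Gibbs barycenter to $x^*$ by estimating the normalizing constant on a small ball and then splitting the integral into a near and a far part. Qiu \cite{Qiu} studies the cost \eqref{cost} under H\"older and growth conditions. He bounds the value by means of a Brownian bridge and deduces concentration from that bound.

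The purpose of this note is to give a simpler proof of \eqref{limits}. It rests on writing the definition of $\eta_{\lambda,t,x}$ as
\begin{equation}\label{key}
\eta_{\lambda,t,x}(y)=e^{\alpha_\lambda\left(V_\lambda(t,x)-f(y)\right)}\,G_{T-t}(x-y).
\end{equation}
Thus the control amplifies the free Gaussian density where $f$ lies below the level $V_\lambda(t,x)$, and damps it where $f$ lies above. This has three consequences.
\begin{enumerate}[label=(\roman*)]
\item The level cannot stay above a number $m>f_*$. Otherwise a sequence of probability densities would tend to $+\infty$ on the open set $\{f<m\}$, which Fatou's lemma forbids. The point $(t,x)$ may move along the sequence, so uniformity needs no separate argument.
\item Once the level is close to $f_*$, the density is exponentially smaller than a Gaussian away from $x^*$. This handles bounded and unbounded test functions together, and hence the law, the barycenter and the drift together.
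\item Neither step uses derivatives of $f$, growth of $f$, or integrability of $e^{-\alpha_\lambda f}$. Both remain valid when $t\uparrow T$, provided that $\lambda/(T-t)\to0$.
\end{enumerate}
The near/far splitting in (ii) is classical, and the idea of treating the value first is already in \cite{Qiu}. The simplification comes from (i) and from using the single formula \eqref{key} for both steps. It removes the three lemmas and the proposition on which the proof in \cite{LLTT} is built, as well as the small-ball estimate of \cite{FKR}.

The quadratic case shows what to expect, and why the ratio $\lambda/(T-t)$ appears.

\begin{proposition}[Quadratic warm-up]\label{warmup}
Let $f(y)=\frac12|y|^2$ and $\kappa=\frac{\lambda}{T(T-t)}$. Then $\eta_{\lambda,t,x}$ is Gaussian, with mean $a_\lambda(t,x)=\frac{\kappa}{1+\kappa}\,x$ and covariance $\frac{1}{\alpha_\lambda(1+\kappa)}I_d$.
\end{proposition}

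\begin{proof}
The density is proportional to $\exp\big(-\frac{\alpha_\lambda}2(|y|^2+\kappa|y-x|^2)\big)$. Complete the square.
\end{proof}

Section \ref{sec:control} proves that $V_\lambda$, $\mathbf u^*_\lambda$ and $\eta_{\lambda,t,x}$ have the meaning stated above. This includes \cite[Theorem 2.3]{LLTT}, so no result of that paper is assumed. Section \ref{sec:asymp} proves the selection theorem. Its proof uses only \eqref{defV}, \eqref{key} and the elementary formula \eqref{bary}, and it can be read first. Section \ref{sec:comments} compares it with the earlier proofs.

\section{Optimal control and terminal law}\label{sec:control}

The results of this section are classical; see \cite{Fleming,Follmer,DaiPra} and, for the variational formula, \cite{BD,Borell,Lehec}. In \cite{LLTT}, optimality is obtained by invoking a verification theorem. We derive it instead from one It\^o identity, which is due to Thijssen and Kappen \cite{TK}; see also \cite[Lemma 2]{KR}. This requires no growth estimate on $V_\lambda$ or its derivatives, and no change of measure.

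\subsection{Setting and barycentric formula}

\begin{assumption}\label{ass:basic}
The function $f:\R^d\to\R$ is continuous and bounded from below.
\end{assumption}

The process $B$ is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_s)$ satisfying the usual conditions. A control $u$ is \emph{admissible} if it is progressively measurable and $\E\int_t^T|u_s|^2\dd s<\infty$. From stochastic calculus \cite{KS} we use It\^o's formula, the fact that a nonnegative local martingale with deterministic initial value is a supermartingale, and strong existence and uniqueness up to explosion for equations with locally Lipschitz coefficients.

We also use the basic facts on the heat equation \cite[Section 2.3]{Evans}. For $g$ bounded and continuous, put $w^g(t,\cdot)=G_{T-t}*g$ for $t<T$, and $w^g(T,\cdot)=g$. Then $w^g$ is continuous on $[0,T]\times\R^d$ and smooth for $t<T$, and it is the only bounded classical solution of $\partial_tw+\beta\Delta w=0$ with terminal value $g$.

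We write $w_\lambda$ for $w^g$ with $g=e^{-\alpha_\lambda f}$, and we set $V_\lambda(T,\cdot)=f$. Then $w_\lambda=e^{-\alpha_\lambda V_\lambda}$. Since $G_{T-t}$ has integral one, \eqref{defV} gives $V_\lambda\geq f_*$. Differentiating the Gaussian under the integral sign gives the barycentric formula
\begin{equation}\label{bary}
\mathbf u_\lambda^*(t,x)=2\beta\frac{\nabla w_\lambda(t,x)}{w_\lambda(t,x)}
=\int_{\R^d}\frac{y-x}{T-t}\,\eta_{\lambda,t,x}(y)\dd y
=\frac{a_\lambda(t,x)-x}{T-t}.
\end{equation}

\begin{remark}[Notation of \cite{LLTT}]
That paper assumes that $M_\lambda=\int e^{-\alpha_\lambda f}$ is finite, and works with $\pi_\lambda=e^{-\alpha_\lambda f}/M_\lambda$, $h_\lambda=w_\lambda/M_\lambda$ and $\Phi_\lambda=-2\beta\log h_\lambda$. The constant $M_\lambda$ cancels from its definitions of $V_\lambda$, $\eta_{\lambda,t,x}$, $a_\lambda$ and $\mathbf u^*_\lambda=-\nabla\Phi_\lambda=2\beta\nabla\log h_\lambda$. These four objects therefore coincide with ours.
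\end{remark}

\subsection{Value function and optimal feedback}

Fix $t<T$ and $x\in\R^d$. To an admissible control $u$ with trajectory $X$ we attach the process
$$
S_s=\frac1{\sqrt{2\beta}}\int_t^su_r\cdot\mathrm dB_r+\frac1{4\beta}\int_t^s|u_r|^2\dd r .
$$

\begin{lemma}\label{lem:ito}
Let $g\geq0$ be bounded and continuous. Then $N_s=e^{-S_s}w^g(s,X_s)$ is a continuous supermartingale on $[t,T]$, and for $s<T$,
\begin{equation}\label{ito}
\mathrm dN_s=\frac{e^{-S_s}}{\sqrt{2\beta}}\Big(2\beta\nabla w^g(s,X_s)-w^g(s,X_s)\,u_s\Big)\cdot\mathrm dB_s .
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula and the heat equation,
$$
\mathrm de^{-S_s}=-\frac{e^{-S_s}}{\sqrt{2\beta}}\,u_s\cdot\mathrm dB_s,
\qquad
\mathrm d\big(w^g(s,X_s)\big)=\nabla w^g(s,X_s)\cdot\big(u_s\dd s+\sqrt{2\beta}\dd B_s\big).
$$
In the product rule the cross variation cancels the drift, which leaves \eqref{ito}. So $N$ is a nonnegative local martingale on $[t,T)$, hence a supermartingale. Continuity and Fatou's lemma extend this to $s=T$.
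\end{proof}

\begin{theorem}\label{thm:control}
Under Assumption \ref{ass:basic}, $V_\lambda$ lies in $C^{1,2}([0,T)\times\R^d)\cap C([0,T]\times\R^d)$ and solves
\begin{equation}\label{hjb}
\partial_tV=\frac T{2\lambda}|\nabla V|^2-\beta\Delta V,\qquad V(T,\cdot)=f .
\end{equation}
It is the only solution in that class which is bounded from below. For $t<T$ and $x\in\R^d$, the minimum of $J^\lambda_{t,x}$ over admissible controls equals $V_\lambda(t,x)$. Up to null sets it is attained by exactly one control, the feedback $u_s=\mathbf u^*_\lambda(s,X_s)$. Under this control, $X_T$ has density $\eta_{\lambda,t,x}$.
\end{theorem}

\begin{proof}
\emph{The equation.} If $w=e^{-\alpha_\lambda V}$, then
$$
\partial_tw+\beta\Delta w=-\alpha_\lambda w\Big(\partial_tV+\beta\Delta V-\frac{T}{2\lambda}|\nabla V|^2\Big),
$$
and $w$ is bounded exactly when $V$ is bounded from below. The assertions on \eqref{hjb} therefore follow from those on the heat equation. From now on $N$ denotes the process of Lemma \ref{lem:ito} for $g=e^{-\alpha_\lambda f}$, that is, $N_s=\exp(-\alpha_\lambda V_\lambda(s,X_s)-S_s)$.

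\smallskip
\emph{Lower bound.} Let $u$ be admissible with finite cost. The stochastic integral in $S_T$ has mean zero, and $\frac1{4\beta}=\alpha_\lambda\frac\lambda{2T}$. Hence $-\log N_T$ is integrable with mean $\alpha_\lambda J^\lambda_{t,x}(u)$. By Jensen's inequality and Lemma \ref{lem:ito},
\begin{equation}\label{jensen}
e^{-\alpha_\lambda J_{t,x}^\lambda(u)}\leq\E N_T\leq N_t=e^{-\alpha_\lambda V_\lambda(t,x)} .
\end{equation}

\smallskip
\emph{Attainment.} The field $\mathbf u_\lambda^*$ is smooth on $[0,T)\times\R^d$. So the equation for $X$ with $u_s=\mathbf u^*_\lambda(s,X_s)$ has a unique strong solution on $[t,\tau)$, where $\tau=\lim\tau_n$ and, for large $n$,
$$
\tau_n=\inf\{s\geq t:|X_s|\geq n\}\wedge(T-1/n).
$$
The control $u\mathbf 1_{[t,\tau_n]}$ is bounded, and for this control the right side of \eqref{ito} vanishes up to time $\tau_n$. Thus $N_{\tau_n}=N_t$. Taking logarithms and then expectations,
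\begin{equation}\label{stopped}
\E\bigg[V_\lambda(\tau_n,X_{\tau_n})+\frac\lambda{2T}\int_t^{\tau_n}|u_s|^2\dd s\bigg]=V_\lambda(t,x).
\end{equation}
Since $V_\lambda\geq f_*$, monotone convergence gives $\E\int_t^\tau|u_s|^2\dd s<\infty$. Hence $X$ has a finite limit at $\tau$ almost surely, so $\tau=T$ and $u$ is admissible. Fatou's lemma in \eqref{stopped} now gives $J^\lambda_{t,x}(u)\leq V_\lambda(t,x)$.

\smallskip
\emph{Uniqueness and terminal law.} Let $u$ be any optimal control. Both inequalities in \eqref{jensen} are then equalities, so $N_T=N_t$ almost surely by strict convexity. Since $N_s\geq\E[N_T\mid\mathcal F_s]=N_t\geq\E N_s$, the process $N$ is constant. The integrand in \eqref{ito} must vanish, which means that $u_s=\mathbf u_\lambda^*(s,X_s)$ almost everywhere. So $X$ is the solution constructed above.

Finally, $N_T=N_t$ reads $e^{-S_T}=w_\lambda(t,x)e^{\alpha_\lambda f(X_T)}$. For continuous $\varphi:\R^d\to[0,1]$, Lemma \ref{lem:ito} with $g=\varphi e^{-\alpha_\lambda f}$ gives
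$$
\E\varphi(X_T)=\frac{\E[e^{-S_T}g(X_T)]}{w_\lambda(t,x)}\leq\frac{w^g(t,x)}{w_\lambda(t,x)}=\int_{\R^d}\varphi\,\eta_{\lambda,t,x}\dd y .
$$
Replacing $\varphi$ by $1-\varphi$ gives the reverse inequality.
\end{proof}

\section{Asymptotics and global selection}\label{sec:asymp}

We first prove the selection theorem on compact subsets of $[0,T)\times\R^d$, and then allow $t$ to approach $T$.

\subsection{Low-temperature limit}

\begin{assumption}\label{ass:sep}
The function $f$ is continuous, and there is a point $x^*$ such that
$$
\inf_{|y-x^*|\geq r}f(y)>f(x^*)\qquad\text{for every }r>0 .
$$
\end{assumption}

\begin{remark}[Scope of the assumption]\label{rem:scope}
Assumption \ref{ass:sep} gives $f_*=f(x^*)$, so it implies Assumption \ref{ass:basic}. It follows from the hypotheses of \cite[Theorems 3.8 and 3.9]{LLTT}: a continuous coercive function attains its infimum on $\{|y-x^*|\geq r\}$, and this infimum exceeds $f_*$ when $x^*$ is the only minimizer. It also holds, with $x^*=0$, for the Ackley function
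$$
f(y)=20\Big(1-e^{-|y|/(5\sqrt d)}\Big)+\Big(e-e^{\frac1d\sum_i\cos2\pi y_i}\Big),
$$
because the second bracket is nonnegative and vanishes at $0$. This function is used in the figures of \cite{LLTT}, but it is bounded and so lies outside the theorems there.
\end{remark}

\begin{theorem}[Global selection]\label{thm:main}
Suppose that Assumption \ref{ass:sep} holds. Let $K\subset[0,T)\times\R^d$ be compact, and let $\varphi:\R^d\to\R$ be continuous with at most polynomial growth. Then, as $\lambda\downarrow0$, uniformly for $(t,x)\in K$,
$$
V_\lambda(t,x)\to f_*,\qquad
\int_{\R^d}\varphi\,\eta_{\lambda,t,x}\dd y\to\varphi(x^*),\qquad
a_\lambda(t,x)\to x^*,\qquad
\mathbf u^*_\lambda(t,x)\to-\frac{x-x^*}{T-t}.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: the value.} We know that $V_\lambda\geq f_*$. If the first limit is not uniform on $K$, there are $m>f_*$, $\lambda_n\downarrow0$ and $(t_n,x_n)\in K$ with $V_{\lambda_n}(t_n,x_n)\geq m$. By \eqref{key}, at each point $y$ of the nonempty open set $\{f<m\}$,
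\begin{equation}\label{blowup}
\eta_{\lambda_n,t_n,x_n}(y)\geq e^{\alpha_{\lambda_n}(m-f(y))}\min_{(t,x)\in K}G_{T-t}(x-y)\longrightarrow+\infty .
\end{equation}
These densities all have integral one, so this contradicts Fatou's lemma.

\smallskip
\emph{Step 2: the law.} Let $\varepsilon>0$. The set $A=\{|\varphi-\varphi(x^*)|>\varepsilon\}$ misses a neighborhood of $x^*$, so $f\geq f_*+2c$ on $A$ for some $c>0$. By Step 1, $V_\lambda\leq f_*+c$ on $K$ for small $\lambda$. Applying \eqref{key} on $A$, we obtain
$$
\int_{\R^d}|\varphi-\varphi(x^*)|\,\eta_{\lambda,t,x}\dd y
\leq\varepsilon+e^{-c\alpha_\lambda}\int_{\R^d}|\varphi(y)-\varphi(x^*)|\,G_{T-t}(x-y)\dd y .
$$
The last integral is bounded on $K$, since Gaussians with bounded mean and variance have bounded moments. This proves the second limit. The choice $\varphi(y)=y_i$ gives the third. The fourth then follows from \eqref{bary}, because $T-t$ is bounded away from zero on $K$.
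\end{proof}

By Remark \ref{rem:scope}, the second limit, for bounded $\varphi$, contains \cite[Theorem 3.8]{LLTT}, and the other three contain \cite[Theorem 3.9]{LLTT}. The exponential estimate \cite[Proposition 3.7]{LLTT}, which is an ingredient of the original proof, is now a consequence.

\begin{corollary}[Exponential concentration]\label{cor:exp}
In the setting of Theorem \ref{thm:main}, let $r>0$ and $0<c<\inf_{|y-x^*|\geq r}f(y)-f_*$. For all sufficiently small $\lambda$,
$$
\sup_{(t,x)\in K}\int_{|y-x^*|\geq r}\eta_{\lambda,t,x}(y)\dd y\leq e^{-cT/(2\beta\lambda)} .
$$
\end{corollary}

\begin{proof}
By Step 1, for small $\lambda$ we have $V_\lambda(t,x)-f(y)\leq-c$ whenever $(t,x)\in K$ and $|y-x^*|\geq r$. Integrate \eqref{key}.
\end{proof}

\subsection{Joint limit near the terminal time}

It is observed in \cite[Remark 3.10]{LLTT} that the outcome of a simultaneous limit $\lambda\downarrow0$, $t\uparrow T$ depends on the two rates. Changing one line of the preceding proof identifies the rates for which global selection persists.

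\begin{proposition}\label{prop:joint}
Let $f$ and $\varphi$ be as in Theorem \ref{thm:main}. Let $(x_n)$ be bounded, and let $\lambda_n>0$ and $t_n\in[0,T)$ satisfy $\lambda_n/(T-t_n)\to0$. Then
$$
V_{\lambda_n}(t_n,x_n)\to f_*,\qquad
\int_{\R^d}\varphi\,\eta_{\lambda_n,t_n,x_n}\dd y\to\varphi(x^*),\qquad
x_n+(T-t_n)\mathbf u^*_{\lambda_n}(t_n,x_n)\to x^* .
$$
\end{proposition}

\begin{proof}
Since $T-t_n\leq T$, we have $\lambda_n\to0$. If $V_{\lambda_n}(t_n,x_n)\geq m>f_*$ along a subsequence, replace \eqref{blowup} by
$$
\eta_{\lambda_n,t_n,x_n}(y)\geq(4\pi\beta T)^{-d/2}
\exp\bigg(\alpha_{\lambda_n}\Big[m-f(y)-\frac{\lambda_n|x_n-y|^2}{2T(T-t_n)}\Big]\bigg).
$$
The square bracket tends to $m-f(y)$, so the densities again tend to $+\infty$ on $\{f<m\}$, against Fatou's lemma. This gives the first limit. Step 2 then gives the second without change, because the Gaussian means $x_n$ and variances $2\beta(T-t_n)$ are bounded. By \eqref{bary}, the third quantity equals $a_{\lambda_n}(t_n,x_n)$, so it tends to $x^*$.
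\end{proof}

\begin{remark}[Sharpness]
For $f(y)=\frac12|y|^2$ and fixed $x\neq0$, Proposition \ref{warmup} shows that $a_{\lambda_n}(t_n,x)\to x^*$ if and only if $\lambda_n/(T-t_n)\to0$. The condition on the rates therefore cannot be weakened.
\end{remark}

\section{Conclusion and comments}\label{sec:comments}

The selection theorem follows from two uses of \eqref{key}. On the set where $f<V_\lambda$, the formula forces the value to converge. On the set where $f>V_\lambda$, it turns that convergence into convergence of the law and of the drift.

\medskip
\paragraph{\bf Comparison with earlier proofs.}
The proof in \cite{LLTT} passes through the auxiliary Gibbs density $\pi_\lambda$. It establishes the asymptotics of $M_\lambda$ (Lemma 3.4), the concentration of $\pi_\lambda$ (Lemma 3.5), a testing lemma for equicontinuous families (Lemma 3.6), and a second concentration estimate for $\eta_{\lambda,t,x}$ (Proposition 3.7). It then treats the law and the barycenter by different arguments. Theorem \ref{thm:main} needs none of these four statements, and $\pi_\lambda$ need not exist.

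The shortest earlier argument we know for the barycenter is the quantitative Laplace principle of \cite{FKR}. To use it here, one would replace its power-law condition at the minimizer by a general modulus, choose an inner radius and an energy gap to match the outer radius, and bound the Gaussian mass of the inner ball from below, uniformly on $K$. Step 1 has no inner ball and estimates no integral from below. It looks at one point $y$ at a time, which is also why it extends directly to Proposition \ref{prop:joint}.

The argument of \cite[Theorem 2.2 and Corollary 2.4]{Qiu} uses moment estimates for Brownian bridges, polynomial growth of $f$ and a power-law lower bound near $x^*$. The last two conditions do not follow from the hypotheses of \cite{LLTT}. The limit in \cite[Theorem 2]{TFHO} is stated for one fixed test function and an integrable Gibbs weight, so uniformity in $(t,x)$ would require a further step.

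\medskip
\paragraph{\bf Rates.}
Step 1 is qualitative: it does not say how small $\lambda$ must be in Corollary \ref{cor:exp}. Under their stronger hypotheses, \cite{FKR,Qiu} give non-asymptotic bounds. The expansions at a nondegenerate minimizer in \cite[Section 3.3]{LLTT} are a separate refinement, which we do not reprove.

\medskip
\paragraph{\bf Objectives with several minimizers.}
Step 1 does not involve $x^*$. Hence $V_\lambda\to f_*$ locally uniformly on $[0,T)\times\R^d$ under Assumption \ref{ass:basic} alone, even if the infimum is attained at many points or at none. By \eqref{key}, for each $c>0$ and all small $\lambda$, the set $\{f\geq f_*+2c\}$ then has terminal mass at most $e^{-c\alpha_\lambda}$, uniformly on $K$. Assumption \ref{ass:sep} serves only to convert small values of $f$ into closeness to one point.

\end{document}
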